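# Assembling a Network from Its Egonets: A Short Proof and the Sharp Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*— The *fingerprint* of an edge is the subgraph induced by the common neighbors of its endpoints. A network whose fingerprints are all different can be assembled from its unlabeled 1-hop egonets. Yartseva, Elbert Simões and Grossglauser stated that their triadic closure model $G(n,p;q)$ has this property with high probability when $q$ is fixed, $(np)^5p\to0$ and $npq^2=12\log n+\omega(1)$.**

**We give a short, self-contained proof that needs no description of the distribution of a fingerprint. It allows $np$ up to $n^{1/3-\varepsilon}$, and it replaces 12 by any constant above $\max\{1,1/(2(1-q))\}$, which is optimal. The original statement follows for every $q<23/24$. For every $q\ge23/24$ we show that it is false.**

## I. Introduction

Network data often comes as many small subgraphs whose nodes have lost their names. *Graph assembly*, also called shotgun assembly, asks when these pieces determine the network. Mossel and Ross [5] studied this question for Erdős–Rényi graphs. Huang and Tikhomirov [3] showed that for these graphs the transition for 1-hop neighborhoods lies at average degree about $\sqrt n$.

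Yartseva, Elbert Simões and Grossglauser [8] (see also [7]) proposed that clustering makes assembly possible at polylogarithmic degree. They introduced the $G(n,p;q)$ model and the method of edge fingerprints. Gaudio and Mossel [2] later applied the method to dense Erdős–Rényi graphs, and it has been extended to random complexes [1]. Local limits of related closure models are studied in [6].

The central result of [8] is the following statement (Theorem 8 there, with assembly deduced in Corollary 9).

> **(S)** Fix $q\in(0,1)$. If $(np)^5p\to0$ and $npq^2-12\log n\to\infty$, then with high probability no two edges of $G(n,p;q)$ have isomorphic fingerprints.

We are not aware of a later proof of (S). The argument in [8] first describes a fingerprint as one or two Erdős–Rényi graphs, which takes a five-case computation. It then separates four cases according to how two edges and their generators overlap, and invokes a lemma on node-sampled random graphs.

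### Main Results and Outline

Let
$$\kappa(q)=\max\Big\{1,\ \frac1{2(1-q)}\Big\}.$$
Theorem 4 states that fingerprints are unique with high probability as soon as, for some fixed $\varepsilon>0$,
$$npq^2\ge(1+\varepsilon)\,\kappa(q)\log n\qquad\text{and}\qquad np\le n^{1/3-\varepsilon}.\tag{1}$$
The condition $(np)^5p\to0$ means $np=o(n^{1/6})$, and $\kappa(q)<12$ exactly when $q<23/24$. Hence Theorem 4 contains (S) for all $q<23/24$.

No proof can cover the remaining values of $q$. Proposition 7 shows that (S) fails for every $q\ge23/24$, and that $\kappa(q)$ is optimal for every $q$. For $q\ge0.98$, the hypotheses of (S) do not even ensure that the egonets determine the graph.

Our proof finds a small set of nodes that lies in one fingerprint and misses the other. The random graph on this set is then too unlikely to appear anywhere in the second fingerprint. The idea of embedding the private part of one fingerprint into the other is due to Gaudio and Mossel [2, proof of Theorem 2]. Our contribution is a way to find such a set in $G(n,p;q)$, whose edges are dependent, from two first-moment estimates (Lemmas 3 and 5).

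Sections II and III define the problem and the model. Section IV proves the theorem. Section V states the counterexamples, which are verified in the Appendix and are not used in the proof.

## II. The Egonet Assembly Problem

Let $G=(V,E)$ be a graph with $V=[n]$.

*Definition 1 (Egonet assembly):* The *egonet* of $u$ is the subgraph induced by $u$ and its neighbors. For every $u$ we observe this graph with its center labeled $u$ and all other labels erased. Assembly is *feasible* if no other graph on $[n]$ yields the same observations.

*Definition 2 (Fingerprint):* For a pair of nodes $e=\{u,v\}$, let $N_e$ be the set of common neighbors of $u$ and $v$. The *fingerprint* of $e$ is the induced subgraph $H_e=G[N_e]$. We say that $G$ has *unique fingerprints* if $H_e\not\cong H_f$ for all distinct edges $e,f$.

## III. The $G(n,p;q)$ Model

Let $G_p\sim G(n,p)$. We speak of its *p-edges*, *p-neighbors* and *p-degrees*, and write $N^p_g$ for the set of p-neighbors of $g$. For all distinct $x,g,y$, toss an independent *coin* $T_{x,g,y}=T_{y,g,x}$, equal to 1 with probability $q$ and to 0 otherwise. The node $g$ *generates* the pair $\{x,y\}$ if $x,y\in N_g^p$ and $T_{x,g,y}=1$. The edges of $G\sim G(n,p;q)$ are the pairs that have at least one generator.

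We write $d=np$, and "w.h.p." means with probability tending to 1. Logarithms are natural, $n$ is large, and implied constants may depend on $q$ and $\varepsilon$. Note that (1) gives $d\ge\log n$.

We need to know that, near $g$, few edges can be generated by any node other than $g$. For nodes $g$ and $w$, possibly equal, put
$$D(g,w)=\{x\in N_g^p\setminus\{w\}:\ x\text{ and }w\text{ have a common p-neighbor other than }g\}.$$
Directly from this definition,
$$\text{if } x\in N_g^p\setminus(D(g,w)\cup\{w\}),\text{ then }\{x,w\}\in E\iff g\text{ generates }\{x,w\}.\tag{2}$$

*Lemma 3:* Assume (1) and let $L=\lceil2/\varepsilon\rceil$. W.h.p., all p-degrees are at most $6d$, and $|D(g,w)|<L$ for all $g,w$.

*Proof:* With $j=\lceil6d\rceil$, a given node has p-degree at least $j$ with probability at most $\binom njp^j\le(3d/j)^j\le2^{-6d}\le n^{-4}$.

Suppose $D(g,w)$ contains $L$ nodes. For each of them, choose a p-neighbor other than $g$ that it shares with $w$. Let $S$ consist of the $L$ nodes and the chosen neighbors. Then $g,w\notin S$, and $s=|S|$ lies in $[L,2L]$.

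Every node of $S$ has a p-edge to $\{g,w\}$ and a p-edge to another node of $S$. Thus $S\cup\{g,w\}$ spans at least $3s/2$ p-edges. Since $n^2p^3\le n^{-3\varepsilon}$, such a set exists with probability at most
$$\sum_{s=L}^{2L}O\big(n^{s+2}p^{3s/2}\big)=O\big(n^{2-3\varepsilon L/2}\big)=O(1/n).\qquad∎$$

## IV. Assembly from Fingerprints

We state the main result, then prove one more lemma, and then prove the theorem.

*Theorem 4:* Fix $q\in(0,1)$ and $\varepsilon>0$, and assume (1). Then w.h.p. $G(n,p;q)$ has unique fingerprints.

Throughout this section, $k=\lceil d^{2/3}\rceil$. This choice ensures that $k\log d=o(d)$, while $k^2$ is much larger than both $k\log d$ and $\log n$.

### A. Cores of Fingerprints

A *wedge* $(e,g)$ is a node $g$ together with a pair $e=\{u,v\}\subseteq N_g^p$. Its *core* is
$$C(e,g)=\{x\notin e:\ g\text{ generates both }\{x,u\}\text{ and }\{x,v\}\}\ \subseteq\ N_e\cap N_g^p.$$

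*Lemma 5:* Assume (1). W.h.p., $|C(e,g)\,\triangle\,C(f,h)|\ge3k$ for all wedges $(e,g)$ and $(f,h)$ with $e\ne f$.

*Proof:* Fix $e,g,f,h$ and let $R=e\cup f\cup\{g,h\}$. Condition on both being wedges, an event that involves only p-edges inside $R$. A node $x\notin R$ lies in $C(e,g)$ exactly when $\{g,x\}$ is a p-edge and $T_{x,g,w}=1$ for both $w\in e$, and likewise for $C(f,h)$. So the nodes outside $R$ fall in the symmetric difference independently, each with probability
$$\theta=\begin{cases}2pq^2(1-q^{|f\setminus e|})\ \ge\ 2pq^2(1-q)&\text{if }g=h,\\[2pt] 2pq^2(1-pq^2)&\text{if }g\ne h.\end{cases}$$
Let $Z$ be the number that do. By Markov's inequality,
$$\mathbb P(Z<3k)\le d^{3k}\,\mathbb E[d^{-Z}]\le\exp\big(3k\log d-(n-6)\theta(1-1/d)\big)=\exp(-n\theta+o(d)).$$

Two wedges form a graph with $j\le4$ p-edges and at most $j+2$ nodes, or at most $j+1$ nodes if $g=h$. The expected number of pairs of wedges is therefore $O(nd^4)$ with $g=h$, and $O(n^2d^4)$ with $g\neq h$. So the conclusion fails with probability at most
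$$n\exp\big(-2dq^2(1-q)+o(d)\big)+n^2\exp\big(-2dq^2+o(d)\big).$$
By (1), both terms are $\exp(-\Omega(d))$. ∎

### B. Uniqueness of Fingerprints

*Proof of Theorem 4:* Fix a graph $G_p$ that satisfies the conclusion of Lemma 3. Let $e\ne f$ be two pairs, each of which has a common p-neighbor; only such pairs can be edges. Looking only at $G_p$, choose wedges $(e,g)$ and $(f,h)$, *taking $g=h$ if possible*. By Lemma 5 and a union bound over $e$ and $f$, it suffices to show that, uniformly,
$$\mathbb P\big(H_e\cong H_f\ \text{ and }\ |C(e,g)\triangle C(f,h)|\ge3k\ \big|\ G_p\big)=o(n^{-4}).\tag{3}$$

*Finding a private set.* Reveal all coins $T_{x,r,w}$ with $w\in e\cup f$. This determines $N_e$, $N_f$ and both cores. We may assume that the cores differ in at least $3k$ nodes, and by symmetry that $|C(e,g)\setminus C(f,h)|\ge3k/2$.

From $C(e,g)\setminus C(f,h)$, delete the two nodes $w\in f$ and the two sets $D(g,w)$. This removes at most $2L\le k/2$ nodes. Let $X$ be the first $k$ nodes that remain. Then $X\subseteq N_e\cap N_g^p$, and $X$ is disjoint from $e\cup f$.

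The set $X$ is also disjoint from $N_f$. Indeed, if $x\in X\cap N_f$, then by (2) the node $g$ generates $\{x,w\}$ for both $w\in f$. So $(f,g)$ is a wedge, and our choice gives $h=g$. But then $x\in C(f,h)$, a contradiction.

*Counting embeddings.* The coins $T_{x,g,y}$ with $x,y\in X$ are still hidden. Reveal all the others. This determines $H_f$, because $X\cap N_f=\emptyset$.

Each $y\in X$ has at least $k-L$ partners $x\in X\setminus(D(g,y)\cup\{y\})$. By (2), at least $k(k-L)/2$ pairs in $X$ are therefore edges exactly when their own hidden coin equals 1.

An isomorphism $H_e\to H_f$ restricts to an injection $X\to N_f$ that preserves adjacency and non-adjacency. Each injection prescribes the values of all those coins. There are at most $(6d)^{2k}$ injections, since all degrees in $G$ are at most $(6d)^2$. With $\rho=\max\{q,1-q\}<1$, the probability in (3) is thus at most
$$(6d)^{2k}\rho^{k(k-L)/2}=\exp\big(-\Omega(d^{4/3})\big)=o(n^{-4}).\qquad∎$$

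### C. Feasibility of Assembly

The egonet of $u$ *displays* the fingerprint of each edge $\{u,v\}$, up to isomorphism, as the subgraph induced by the common neighbors of the center and $v$. The *fingerprint algorithm* of [8] joins two nodes whenever their egonets display a common fingerprint.

*Corollary 6:* Under (1), w.h.p. assembly is feasible and the fingerprint algorithm outputs $G$.

*Proof:* Suppose that fingerprints are unique. Then each is displayed exactly twice, at the two endpoints of its edge, so the algorithm outputs $G$. Any graph with the same egonets also displays each fingerprint exactly twice. It therefore has unique fingerprints, and equals the same output. ∎

## V. Limits of Assembly

When $q$ is close to 1, two p-neighbors of one node can have almost the same adjacencies. This is the reason for the factor $1-q$ in $\kappa(q)$.

*Proposition 7:* Fix $q\in(0,1)$ and $\varepsilon>0$, and let $d=\Theta(\log n)$. The following hold w.h.p.

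1. If $2dq^2(1-q)\le\log n+\frac14\log\log n$, then there are distinct edges $\{u,v\}$ and $\{u,v'\}$ with the same fingerprint, and with $\{v,v'\}\notin E$.
2. If $dq^2\le(1-\varepsilon)\log n$, then two distinct edges have empty fingerprints.
3. If $d(1-q^4)\le(1-\varepsilon)\log n$, then assembly is not feasible.

*Proof:* See the Appendix. ∎

Parts 1 and 2 show that $\kappa(q)$ cannot be lowered in (1).

Now take $npq^2=12\log n+\log\log n$, which satisfies the hypotheses of (S). Part 1 applies for every $q\ge23/24$. So (S) fails there, and the fingerprint algorithm outputs the false edge $\{v,v'\}$. Part 3 applies when $12(1-q^4)<q^2$, and in particular for $q\ge0.98$.

*Remark 1:* The discrepancy can be traced to Lemma 15 of [8], which is applied with $t=q$. Its proof bounds the lower tail of a binomial variable of mean $mt(1-t)$ by $\exp(-\delta^2mt/2)$. The factor $1-t$ is missing from the exponent.

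## VI. Discussion

Statement (S) holds exactly for $q<23/24$, and for every fixed $q\in(0,1)$ fingerprints become unique at $npq^2\sim\kappa(q)\log n$. The proof does not count the generators of an edge, and it does not determine the node set of a fingerprint.

Assembly remains possible a little beyond this threshold. If Lemma 5 is restricted to disjoint $e$ and $f$, the factor $1-q$ becomes $1-q^2$, and the rest of the proof is unchanged. By [4, Lemma 4.1], an edge-colored graph in which any two edges of the same color share a node is determined by the number of edges of each color at each node. Coloring edges by their fingerprints shows that, under the hypotheses of (S), assembly is feasible w.h.p. for all $q<\sqrt{23/24}\approx0.9789$. We have not located the exact boundary between this value and $0.98$. We also do not treat the noisy egonets of [8, Section V].

## APPENDIX

## VII. Proof of Proposition 7

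### A. Clean Nodes

Let $K_g$ be the graph on $N_g^p$ formed by the pairs that $g$ generates. Given $G_p$, the graphs $K_g$ are independent, and $K_g\sim G(|N_g^p|,q)$. Call $g$ *clean* if it lies on no cycle of length at most 6 in $G_p$. A clean node has two properties.

- No other node generates a pair inside $N_g^p$, since that would put $g$ on a 4-cycle. Hence $G[N_g^p]=K_g$.
- No node $x\notin N_g^p$ is adjacent in $G$ to two nodes $u,v\in N_g^p$. Otherwise, let $a$ and $b$ generate $\{x,u\}$ and $\{x,v\}$; neither is $g$. If $x=g$, then $g,a,u$ is a triangle of $G_p$. If $x\neq g$, the walk $u,a,x,b,v$ avoids $g$ and yields a cycle of length at most 6 through $g$.

In particular, for clean $g$, each edge of $K_g$ has the same fingerprint in $G$ as in $K_g$.

*Lemma 8:* Let $d=\Theta(\log n)$, fix $\beta\in(0,1)$, and put $m=\lfloor(1-\beta)d\rfloor$. Suppose that $G(m,q)$ has a certain property with probability at least $\alpha(1-\beta)^m$, where $\alpha=O(d)$ and
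$$\alpha\, n\,d^{-1/2}\exp(-\beta d)\to\infty.$$
Then w.h.p. there are two clean nodes $g$ of p-degree $m$ for which $K_g$ has the property.

*Proof:* By Stirling's formula, a node has p-degree $m$ with probability
$$\pi\sim\exp(-d)\frac{d^m}{m!}=\Theta\big(d^{-1/2}\exp(-\beta d)(1-\beta)^{-m}\big).$$
Thus $n\pi\alpha(1-\beta)^m\to\infty$. Since $m=\Theta(\log n)$ and $\alpha=O(\log n)$, it follows that $n\pi\ge n^{\Omega(1)}$.

Let $b_j$ be the probability that a binomial variable with parameters $n-2$ and $p$ equals $j$. Two given nodes both have p-degree $m$ with probability $pb_{m-1}^2+(1-p)b_m^2\sim\pi^2$. By Chebyshev's inequality, w.h.p. $(1+o(1))n\pi$ nodes have p-degree $m$. The expected number of nodes that are not clean is $O(d^6)=o(n\pi)$. So w.h.p. at least $n\pi/2$ clean nodes have p-degree $m$.

Given such a $G_p$, the number of these nodes whose $K_g$ has the property is binomial, with mean at least $n\pi\alpha(1-\beta)^m/2\to\infty$. ∎

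### B. The Three Obstructions

*Part 1.* Take $\beta=2q^2(1-q)$, and fix two nodes $u,v$ of $G(m,q)$. For a third node $v'$, let $A_{v'}$ be the event that $\{u,v\}$ and $\{u,v'\}$ are edges, $\{v,v'\}$ is not, and no other node is adjacent to $u$ and to exactly one of $v,v'$. On this event the two edges have the same fingerprint, and
$$\mathbb P(A_{v'})=q^2(1-q)(1-\beta)^{m-3}.$$
For $v''\ne v'$, the event $A_{v'}\cap A_{v''}$ requires every other neighbor of $u$ to be adjacent to all or none of $v,v',v''$. Its probability is therefore at most $(1-3\beta/2)^{m-4}$. By Bonferroni's inequality, some $A_{v'}$ occurs with probability $\Omega(d(1-\beta)^m)$. Lemma 8 applies with $\alpha=\Theta(d)$, because
$$nd^{1/2}\exp(-\beta d)\ge d^{1/2}(\log n)^{-1/4}\to\infty.$$

*Part 2.* Take $\beta=q^2$. A given pair in $G(m,q)$ is an edge with empty fingerprint with probability $q(1-\beta)^{m-2}$. Lemma 8 with $\alpha=\Theta(1)$ gives two such edges of $G$, generated by different clean nodes. The edges are distinct, since each has only one generator.

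*Part 3.* Take $\beta=1-q^4$. With probability $\Theta((1-\beta)^m)$, four given nodes of $G(m,q)$ induce a 4-cycle and are adjacent to all remaining nodes. By Lemma 8, w.h.p. $K_g$ contains four such nodes for some clean $g$.

Let $\tau$ swap two consecutive nodes of the cycle, and let $G'\ne G$ be obtained by replacing $K_g$ with $\tau(K_g)$. This is the familiar switching of two isolated edges [4, Remark 2.2], carried out in the complement of $K_g$. We check that $G$ and $G'$ have the same egonets.

The egonet of a node outside $N_g^p$ contains at most one node of $N_g^p$, so it is unchanged.

The egonet of $x\in N_g^p$ consists of its egonet in $K_g$ and an unchanged outside part, joined only at $x$. The egonet of $x$ in $\tau(K_g)$ is isomorphic to that of $\tau(x)$ in $K_g$. This in turn is isomorphic to the egonet of $x$ in $K_g$, because every symmetry of the 4-cycle extends to an automorphism of $K_g$. Both isomorphisms preserve centers. So $G$ and $G'$ yield the same observations. ∎
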